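# Rigid function classes: finite metric dimension without Vapnik-Chervonenkis approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for real valued networks can be proved by approximating the network class uniformly by a class of finite pseudo dimension, or by bounding its metric dimension. We show that the first method can fail completely where the second gives a parametric rate. For every prescribed growth of the fat-shattering function, we construct a class $F$ which is rigid: no $\delta$-approximation of $F$ is simpler, at any scale, than the trivial approximation $(1-\delta)F$. For slow growth, $F$ has metric dimension at most 3, and yet no class of bounded pseudo dimension, even a random one, predicts it better than the zero function does. The phenomenon occurs for a single smooth neuron. For sigmoid networks with many inputs, we determine the least dimension of an approximating class up to logarithmic factors.

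## 1. Introduction

Sontag (1992) found a smooth sigmoid for which a tiny network has infinite VC dimension. In response, Hole (1996) introduced the $VC_\delta$-dimension of a class, the least pseudo dimension of any class approximating it uniformly within $\delta$. He offered the resulting theory as an alternative to that of Haussler (1992), which rests on covering numbers and metric dimension. This raises the question whether the two theories have the same reach. Classes of finite metric dimension are known in statistics as Euclidean (Nolan and Pollard 1987) or *VC-type* classes. Must such a class be close to an actual VC class?

The answer is no. It follows from a more exact result, which reads informally:

> Prescribe how many points a class may shatter at each scale. There is a class with exactly this behaviour such that every $\delta$-approximation of it, however crude, shatters just as many points at every scale, once the scale is multiplied by $1-\delta$.

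Thus an approximation with error $0.99$ can be forced to reproduce structure of arbitrarily small amplitude. It is even enough that the approximation is correlated with the class on average.

The closest earlier results concern partial classes. Alon et al. (2022) constructed a partial class of VC dimension one with no total extension of finite VC dimension. Cheung et al. (2023) and Bourneuf et al. (2026) obtained this under stronger local restrictions. These examples control one scale only: if the undefined values are replaced by zero, the fat-shattering function becomes infinite at small scales. Bourneuf et al. also settled the case of halfspaces with margin, which shows that the linear functionals on a Hilbert ball have infinite $VC_\delta$-dimension. That class has infinite metric dimension, and it is an average of classes of pseudo dimension one. Our class has finite metric dimension and is far from all such averages. For earlier comparisons of entropy conditions with VC-hull conditions, see Dudley (1987).

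Notation: The letters $C$ and $c$, when not otherwise defined, denote positive absolute constants which may change between occurrences. We write $[K]=\{1,\ldots,K\}$, and $\mathbf E$ for expectation. A family of sets is *linear* if two distinct members share at most one point. Its members are called *edges*.

The main theorems are stated in section 3 and proved in sections 5 to 7. Sections 8 and 9 treat networks and are independent of each other. Three lemmas are proved in appendices.

## 2. $VC_\delta$-dimension and related concepts

Let $H$ be a class of real functions on $X$, and let $\gamma\ge0$. We say that $H$ *$\gamma$-shatters* a finite set $S\subseteq X$ if there is $t\in\mathbf R^S$ such that for each $\sigma\in\{-1,1\}^S$ some $g\in H$ satisfies

$$\sigma(p)\,(g(p)-t(p))>\gamma\qquad\text{for all }p\in S.$$

Let $\mathrm{fat}_\gamma(H)$ be the supremum of the sizes of such sets. For bounded classes, finiteness for all $\gamma>0$ characterizes uniform convergence (Alon et al. 1997). Since our inequality is strict, $\mathrm{fat}_0(H)=\sup_{\gamma>0}\mathrm{fat}_\gamma(H)$, and this is the pseudo dimension $\mathrm{Pdim}(H)$. Truncating all functions to a fixed interval increases none of these numbers.

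The class $H$ is *$\delta$-dense* in $F$ if each $f\in F$ is within $\delta$ of some $g\in H$ in the supremum norm. We do not require $H\subseteq F$. Put

$$VC_\delta dim(F)=\inf\{\mathrm{Pdim}(H)\mid H\text{ is }\delta\text{-dense in }F\}.$$

This is Hole's dimension. It is the inverse function of the uniform pseudo-dimensional width of Maiorov and Ratsaby (1999).

Let $\mathcal N(\epsilon,F,m)$ be the least number such that the restriction of $F$ to any $m$ points is covered by that many supremum norm balls of radius $\epsilon$. The *capacity* $\mathcal C(\epsilon,F)$ is the supremum, over probability measures $P$, of the $\epsilon$-covering number of $F$ in $L_1(P)$. The *metric dimension* of $F$ is

$$\limsup_{\epsilon\to0}\frac{\ln\mathcal C(\epsilon,F)}{\ln(1/\epsilon)}.$$

We need a standard sampling fact.

**Observation.** *If $F\subseteq[-M,M]^X$ contains $J\ge2$ functions at mutual $L_1(P)$ distance greater than $\epsilon$, then $J\le\mathcal N(\epsilon/4,F,m)$ for $m=\lceil 8M\epsilon^{-1}\ln J\rceil$.*

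Indeed, each pair differs by more than $\epsilon/2$ on a set of measure at least $\epsilon/(4M)$. With positive probability, $m$ random points meet all these sets.

## 3. Rigid classes

Fix integers $3\le q_1\le q_2\le\cdots$.

**Theorem 1 (Rigidity).** *There are a countable set $X$ and a countable class $F\subseteq[-1,1]^X$ with the following properties.*

*(i) $\mathrm{fat}_\gamma(F)=q_L$ whenever $1/(L+1)\le\gamma<1/L$.*

*(ii) If $0\le\delta<1$ and $H$ is $\delta$-dense in $F$, then*

$$\mathrm{fat}_{(1-\delta)\gamma}(H)\ge\mathrm{fat}_\gamma(F)\qquad\text{for all }\gamma\ge0.$$

*In particular, $VC_\delta dim(F)=\sup_L q_L$ for all $\delta<1$.*

*(iii) If $q_L=o(\ln L)$, then $F$ has metric dimension at most 3.*

Part (ii) is exact, since the $\delta$-dense class $H=(1-\delta)F$ gives equality for all $\gamma$. We deduce it from an average case statement.

**Theorem 2 (Rigidity on average).** *The class in theorem 1 can be chosen so that the following also holds. For each integer $L\ge1$ and each $\eta>0$ there is a finite list $(f_r,P_r)_{r\in\Omega}$, where $f_r\in F$ and $P_r$ is a finitely supported probability measure concentrated on $\{|f_r|=1\}$, such that*

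$$\frac1{|\Omega|}\sum_{r\in\Omega}\ \sup_{g\in H}\int f_r\,g\,dP_r\le L\gamma+\eta\tag{1}$$

*for every $\gamma\ge0$ and every nonempty $H\subseteq[-1,1]^X$ with $\mathrm{fat}_\gamma(H)<q_L$.*

## 4. Interpretation

Let $q_L$ tend to infinity with $q_L=o(\ln L)$, as slowly as we please. By (iii) and the bounds of Haussler (1992), the mean absolute errors of all members of $F$ can be estimated within $\epsilon$ from $O(\epsilon^{-2}\ln(1/\epsilon))$ examples, under every distribution. By (ii), the growth function in Hole's bounds is $\Delta^\delta_{F^+}(m)=2^m$ for all $m$ and all $\delta<1$. So those bounds say nothing about $F$.

Theorem 2 shows that weakening the notion of approximation does not help. On the support of $P_r$ we have $|g-f_r|=1-f_rg$. Given $d$, take $\gamma=0$ and $q_L>d$. Then for every $H\subseteq[-1,1]^X$ with $\mathrm{Pdim}(H)\le d$, the best mean error attainable in $H$ is at least $1-\eta$ on average over $r$. The zero function has error 1. Here $g$ may depend on both the target and the distribution. Since the list does not depend on $H$, the same bound holds in expectation when $H$ is chosen at random, as in methods based on random features.

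Averaging does not help either. Suppose that $g_f=\mathbf E_\omega\, g_{f,\omega}$, where each class $\{g_{f,\omega}\mid f\in F\}$ has pseudo dimension at most $d$ and values in $[-b,b]$. By (1), the average of $\int f_r\,g_{f_r}\,dP_r$ is at most $b\eta$. As $\eta$ is arbitrary, $\sup_{f,p}|g_f(p)-f(p)|\ge1$. This excludes approximation by multiples of convex hulls of bounded VC classes. By Grothendieck's inequality, it also excludes balls in Hilbert spaces with a bounded reproducing kernel.

I do not know whether the number 3 in (iii) can be lowered.

## 5. A random function with small steps

The first lemma says that constraints on a sparse family of small sets can prevent correlation with random signs.

**Lemma 1.** *Let $q\ge3$ and $\eta>0$. There are a set $Q$ of even size $s$ and a linear family of $q$-element subsets of $Q$ with the following property. If $\gamma\ge0$ and a nonempty class $T\subseteq[-1,1]^Q$ $\gamma$-shatters no edge, then*

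$$\mathbf E\ \sup_{g\in T}\frac1s\sum_{v\in Q}\chi(v)g(v)\le\gamma+\eta,$$

*where $\chi$ is uniformly distributed among the maps $Q\to\{-1,1\}$ with sum zero.*

See Appendix 1 for the proof. We now combine $L$ such steps, each of amplitude $1/L$, by a hybrid argument.

**Lemma 2.** *Let $q\ge3$, $L\ge1$ and $\eta>0$. There are a finite set $B$, a linear family $\mathcal E$ of $q$-element subsets of $B$, and a random pair $(u,\pi)$, where $u:B\to\{-1,-1+2/L,\ldots,1\}$ and $\pi$ is a probability measure on $\{|u|=1\}$, such that:*

*(a) On each edge, the values of $u$ differ by at most $2/L$.*

*(b) If $\gamma\ge0$ and a nonempty class $T\subseteq[-1,1]^B$ $\gamma$-shatters no edge, then*

$$\mathbf E\ \sup_{g\in T}\int ug\,d\pi\le L\gamma+\eta.$$

*Proof.* Take $Q$ from lemma 1, with $\eta/L$ in place of $\eta$, and put $B=Q^L$. Fixing all coordinates but one gives a copy of $Q$ in $B$. Let $\mathcal E$ consist of the edges of all these copies. Two points lie in at most one copy, so $\mathcal E$ is linear. Let $\chi_1,\ldots,\chi_L$ be independent copies of $\chi$, and put

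$$u(y)=\frac1L\sum_{i=1}^L\chi_i(y_i).$$

Then (a) holds. For $0\le i\le L$, let $\pi_i$ be uniform on the set of $y$ with $\chi_j(y_j)=1$ for $j\le i$ and $\chi_j(y_j)=-1$ for $j>i$. Put $\pi=(\pi_0+\pi_L)/2$. For every $g$,

$$\int ug\,d\pi=\sum_{i=1}^L\frac12\Big(\int g\,d\pi_i-\int g\,d\pi_{i-1}\Big).$$

The $i$-th term is an average of the numbers

$$\frac1s\sum_{v\in Q}\chi_i(v)\,g(y_1,\ldots,y_{i-1},v,y_{i+1},\ldots,y_L),$$

with weights on $(y_j)_{j\ne i}$ which depend only on $(\chi_j)_{j\ne i}$. Move the supremum over $g$ inside the sum and the average, and take the expectation over $\chi_i$ first. By lemma 1, each of the $L$ terms contributes at most $\gamma+\eta/L$. ■

## 6. Gluing

The class of all possible functions $u$ on $B$ is too large for theorem 1. We therefore put independent samples of $u$ on different copies of $B$. Two copies will share at most one edge, which keeps the class small. Each edge will be shared by many copies, so that the restrictions of $H$ to the edges carry too little information to fit the samples. The overlaps resemble those in the amalgamations of Nešetřil and Rödl (1981) and Bourneuf et al. (2026), but counting takes the place of Ramsey theory.

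Fix $L$ and $\eta$, and apply lemma 2 with $q=q_L$. Let $K$ be a large integer and put $\Omega=[K]^{\mathcal E}$. For $r\in\Omega$ and $y\in B$, define

$$\iota_r(y)=\big(y,\ (r_e)_{e\in\mathcal E,\ y\notin e}\big).$$

The domain consists of all these points. We call $S_r=\iota_r(B)$ a *carrier*, and $\iota_r(e)$, for $e\in\mathcal E$, a *block*. Since $\iota_r(e)$ does not depend on $r_e$, there are at most $|\mathcal E||\Omega|/K$ blocks.

We have $\iota_r(y)=\iota_{r'}(y)$ exactly when $y$ belongs to every edge $e$ with $r_e\ne r'_e$. As $\mathcal E$ is linear, this gives:

**(G1)** If $r\ne r'$, then $S_r\cap S_{r'}$ is a block or has at most one point.

**(G2)** If $S_{r'}$ contains two points of a block $\iota_r(e)$, then $\iota_{r'}(e)=\iota_r(e)$. Blocks which share two points are equal.

Let $(u_r,\pi_r)_{r\in\Omega}$ be independent copies of $(u,\pi)$. Define $f_r(\iota_r(y))=u_r(y)$, and let $f_r$ vanish outside $S_r$. Let $P_r$ be the image of $\pi_r$ under $\iota_r$.

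*Proof of theorem 2.* Choose a finite set $V\subseteq[-1,1]$ within distance $\eta$ of every point of $[-1,1]$. A *scheme* $\Sigma$ assigns to each block $\beta$ a set $\Sigma_\beta\subseteq V^\beta$. The number of schemes is at most

$$2^{|V|^q|\mathcal E||\Omega|/K}.\tag{2}$$

Let $\gamma(\Sigma)$ be the least $\gamma\ge0$ such that no $\Sigma_\beta$ $\gamma$-shatters $\beta$. It exists because shattering is defined by strict inequalities. Let $T_r(\Sigma)$ consist of those $g\in V^B$ for which $g\circ\iota_r^{-1}$, restricted to $\iota_r(e)$, belongs to $\Sigma_{\iota_r(e)}$ for every $e$. Put

$$Z_r(\Sigma)=\max_{g\in T_r(\Sigma)}\int u_r\,g\,d\pi_r,$$

with the value $-1$ if $T_r(\Sigma)$ is empty.

For fixed $\Sigma$, the sets $T_r(\Sigma)$ are not random, and they $\gamma(\Sigma)$-shatter no edge. So the $Z_r(\Sigma)$ are independent, lie in $[-1,1]$, and have expectation at most $L\gamma(\Sigma)+\eta$ by lemma 2. By Hoeffding's inequality,

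$$\frac1{|\Omega|}\sum_rZ_r(\Sigma)\le L\gamma(\Sigma)+2\eta\tag{3}$$

fails with probability at most $e^{-\eta^2|\Omega|/2}$. Take $K>2|V|^q|\mathcal E|/\eta^2$. By (2), there is an outcome for which (3) holds for all schemes. Fix such an outcome.

Now let $H$ have values in $[-1,1]$, with $\mathrm{fat}_\gamma(H)<q$. Round all values to $V$, obtaining a class $H'$ with $\mathrm{fat}_{\gamma+\eta}(H')<q$. Let $\Sigma_\beta$ be the restriction of $H'$ to $\beta$. Then $\gamma(\Sigma)\le\gamma+\eta$, and $g\circ\iota_r\in T_r(\Sigma)$ for all $g\in H'$ and all $r$. Hence the left side of (1) is at most $L\gamma+(L+3)\eta$.

Carry out this construction for every $L\ge1$ and every $\eta\in\{1,\frac12,\frac13,\ldots\}$. Let $X$ be the disjoint union of the resulting domains, and let $F$ consist of all the functions $f_r$, extended by zero. Theorem 2 follows. ■

## 7. Dimension estimates

Properties (G1) and (G2) persist in the union. We say that a block has *type* $L$ if it was constructed with the parameter $L$. Such a block has $q_L$ points. By (G2) and lemma 2(a), any function whose carrier contains two of its points varies by at most $2/L$ on it.

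Let $F^*$ be the dual class, consisting of the maps $r\mapsto f_r(p)$ for $p\in X$. Put $q(\epsilon)=q_{\lceil2/\epsilon\rceil}$.

**Lemma 3.** *For $0<\epsilon\le1$, both $\mathcal N(\epsilon,F,m)$ and $\mathcal N(\epsilon,F^*,m)$ are at most $m^3+2m^2\,2^{q(\epsilon)}/\epsilon$.*

*Proof.* Let $S$ be a set of $m$ points. We sort the functions $f_r$ according to $S\cap S_r$.

Those with $|S\cap S_r|\le1$ are covered by $3m/\epsilon$ balls.

Suppose next that $S\cap S_r$ has at least two points and lies in a block $\beta$, of type $L$. By (G2) it equals $S\cap\beta$, and there are at most $m^2/2$ such blocks. If $L\ge2/\epsilon$, then $f_r$ is within $\epsilon/2$ of a constant on $\beta$, and $3/\epsilon$ balls suffice for this block. Otherwise there are at most $L2^{q_L}\le(2/\epsilon)2^{q(\epsilon)}$ restrictions to $\beta$.

In the remaining case, $S\cap S_r$ contains two or three points which lie in no common block. By (G1) they determine $r$. This accounts for at most $m^3$ functions, and proves the first bound.

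For $F^*$, fix $m$ carriers. The points lying in at most one of them need $3m/\epsilon$ balls. There are at most $m^3$ points $p$ such that $\{p\}$ is the intersection of two or three of the carriers. Any other point $p$ lies in a block $\beta$ which is the intersection of two of them. Each of the $m$ carriers that contains $p$ then contains a second point of $\beta$, and hence all of $\beta$. So the points belonging in this way to a block of type $L$ give at most $q_L$ vectors, at mutual distance at most $2/L$. They are covered by $q(\epsilon)$ balls, and again there are at most $m^2/2$ blocks. ■

*Proof of theorem 1.* Let $H$ be $\delta$-dense in $F$, truncated to $[-1,1]$, and let $\gamma<1/L$. Each supremum in (1) is at least $1-\delta$. If $\mathrm{fat}_{(1-\delta)\gamma}(H)<q_L$, theorem 2 gives $1-\delta\le(1-\delta)L\gamma+\eta$ for all $\eta>0$, which is false. Thus

$$\mathrm{fat}_{(1-\delta)\gamma}(H)\ge q_L\qquad\text{for }\gamma<1/L.\tag{4}$$

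Taking $H=F$ and $\delta=0$ gives the lower bound in (i).

For the upper bound, let $F$ $\gamma$-shatter a set $S$ of at least four points, with thresholds $t$. For $p\in S$, choose a sign $\sigma^*(p)$ with $\sigma^*(p)t(p)\ge0$. A function realizing this sign at $p$ is nonzero there, so its carrier contains $p$.

Given three points of $S$, prescribe $\sigma^*$ on them and vary the sign at a fourth. The three points then lie in two different carriers, and so in a block by (G1). By (G2), all of $S$ lies in a single block. If its type is $L'$, then $|S|\le q_{L'}$.

Next prescribe $\sigma^*$ at two points of $S$, and the signs $(1,-1)$ and $(-1,1)$, respectively, at two others $p,p'$. The resulting functions $f,f'$ vary by at most $2/L'$ on the block. Therefore

$$4\gamma<\big(f(p)-f(p')\big)-\big(f'(p)-f'(p')\big)\le4/L'.$$

If $\gamma\ge1/(L+1)$, this forces $L'\le L$ and $|S|\le q_L$. So (i) holds. Part (ii) follows from (i) and (4), since $\mathrm{fat}_\gamma(F)=0$ for $\gamma\ge1$.

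Finally, by lemma 3 and the observation, any $J\ge2$ functions of $F$ which are $\epsilon$-separated in some $L_1(P)$ satisfy $J\le C\epsilon^{-3}2^{q(\epsilon/4)}\ln^3J$. If $q_L=o(\ln L)$, then $J\le\epsilon^{-3-o(1)}$. This proves (iii). ■

## 8. First example

For an activation function $h$, let $F_h(k,n,M)$ be the class of networks

$$f(p)=v_0+\sum_{i=1}^nv_i\,h(b_i+w_i\cdot p),\qquad p\in\mathbf R^k,\qquad\sum_{i=0}^n|v_i|\le M.$$

The hidden weights $w_i$ and thresholds $b_i$ are unrestricted. The next theorem does for $VC_\delta$-dimension what Sontag's example does for VC dimension, with the difference that all the networks still generalize.

**Theorem 3 (A smooth activation).** *There is an infinitely differentiable, 1-Lipschitz function $h:\mathbf R\to[-1,1]$ such that for all $k,n\ge1$ and $M\ge1$,*

$$\ln\mathcal C\big(\epsilon,F_h(k,n,M)\big)\le Cnk^2\ln(2nkM/\epsilon)\qquad(0<\epsilon\le1),$$

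*while $VC_\delta dim(F_h(k,n,M))=\infty$ for every $\delta<M$.*

To define $h$, take $F$ with $q_L=3+\lfloor\log_2L\rfloor$. Number the points of $X$ and the functions $f_r$ together by the positive integers. If $i$ is the number of $p$ and $j$ that of $f_r$, put $A(i,j)=A(j,i)=f_r(p)$. Let all other entries of $A$ be zero. By lemma 3,

$$\text{the rows of }A\text{, restricted to any }m\text{ columns, are covered by }(5m/\epsilon)^3\ \epsilon\text{-balls.}\tag{5}$$

Put $a_i=2^{3^i}$ for $i\ge1$. Choose a smooth 1-Lipschitz function $\psi:\mathbf R\to[0,1]$ with $\psi(0)=1$ which vanishes outside $(-2,2)$, and let

$$h(t)=\sum_{1\le i<j}A(i,j)\,\psi(t-a_i-a_j).\tag{6}$$

The centres $a_i+a_j$ are distinct multiples of 8, so the terms have disjoint supports.

**Lemma 4.** *The class $G$ of functions $p\mapsto h(b+w\cdot p)$ on $\mathbf R^k$ satisfies $\ln\mathcal N(\epsilon,G,m)\le Ck^2\ln(2m/\epsilon)$ for $0<\epsilon\le1$.*

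See Appendix 2 for the proof.

*Proof of theorem 3.* Cover each hidden node within $\epsilon/(2M)$ and each $v_i$ within $\epsilon/(2n+2)$. Lemma 4 gives

$$\ln\mathcal N(\epsilon,F_h(k,n,M),m)\le Cnk^2\ln(2mnM/\epsilon).$$

The observation turns this into the capacity bound. On the other hand, $h(a_i+a_j)=A(i,j)$ for $i\ne j$. So the functions $p\mapsto Mh(p_1+a_j)$, restricted to suitable points, include a copy of $MF$. Now apply theorem 1(ii). ■

## 9. Second example

The activation in theorem 3 is not a sigmoid, and for sigmoids the $VC_\delta$-dimension is finite. Hole's estimate for it is essentially linear in the number of weights. We now find its order when there are many inputs.

**Theorem 4 (Sigmoid activations).** *Let $h$ be continuous and increasing, with limits 0 and 1 at $\mp\infty$. Put $\Lambda=M/\delta$ and $D=\min\{nk,\ k^2\Lambda^2\}$. If $n\ge800$, $\Lambda\ge4000$ and $k\ge6\log_2\Lambda$, then*

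$$\frac{cD}{\ln^3(k\Lambda)}\le VC_\delta dim(F_h(k,n,M))\le CD\ln(k\Lambda).$$

By comparison, $\mathrm{fat}_\delta$ is at most of order $k\Lambda^2$ for every $n$, apart from logarithms (Bartlett 1998). For wide sigmoid networks, uniform approximation therefore costs an extra factor of about $k$, whichever approximating class is used.

The lower bound rests on the following quantitative relative of the margin theorem of Bourneuf et al. (2026). It is proved in Appendix 3.

**Lemma 5.** *Let $I=[-1,1]^N$ and let $U$ be an orthogonal matrix. Let $G:I\times I\to\mathbf R$ be measurable, with only finitely many different sections $G(w,\cdot)$, and suppose that $|G(w,x)-\langle Uw,x\rangle/N|\le1/200$ everywhere. Then for some probability measure $\nu$ on $I$, at least $e^N$ balls of radius $1/(200N)$ in $L_2(\nu)$ are needed to cover the sections.*

*Proof of theorem 4.* For the upper bound, replace $h$ by $\lfloor\Lambda h\rfloor/\Lambda$, which has at most $\Lambda$ jumps. This gives a $\delta$-dense class. Recall that $t$ affine functions on $\mathbf R^d$ have at most $(2t+1)^d$ sign patterns. Apply this to each hidden node and then to the output weights. It shows that the new class has at most $(2m\Lambda+1)^{(k+1)n}(2m+1)^{n+1}$ subgraph patterns on $m$ points, so its pseudo dimension is at most $Cnk\ln(nk\Lambda)$. This suffices when $n\le k\Lambda^2$.

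For larger $n$ we sample, as in Barron (1992). Since $h(t)=\int_0^1\mathbf 1[h(t)>y]\,dy$, the function $f-v_0$ is at most $M$ times an average of signed indicators of halfspaces. The sets $\{(b,w)\mid b+w\cdot p>0\}$, $p\in\mathbf R^k$, have VC dimension at most $k+1$. So $t$ random halfspaces reproduce the average, uniformly in $p$, with expected error at most $C\sqrt{k/t}$ (Dudley 1978). Threshold networks with $Ck\Lambda^2$ nodes are therefore $\delta$-dense, and the same count applies to them.

For the lower bound, put $k_0=\lfloor k/3\rfloor$. Let $r\ge0$ be the largest integer with

$$800\cdot2^{r/2}(2r+5)\le\Lambda\qquad\text{and}\qquad400\cdot2^r(r+2)\le n.$$

Let $\ell\le k_0$ be the largest integer with $400\ell\,2^r(r+2)\le n$, and put $N=\ell k_02^r$. Then $k_0+\ell+r\le k$. The maximality of $r$ and $\ell$ gives $N\ge cD/\ln^2\Lambda$, and also $N\le k^2\Lambda^2$.

We use inputs $p=(e_j,\xi,z)$, padded with zeros, where $e_j$ is a standard basis vector of $\mathbf R^{k_0}$, $\xi\in\{0,1\}^\ell$ and $z\in\{0,1\}^r$. Index $\mathbf R^N$ by $[\ell]\times[k_0]\times\{0,1\}^r$, and define the orthogonal map

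$$(Uw)_{ijz}=2^{-r/2}\sum_s(-1)^{s\cdot z}w_{ijs}.$$

Round $w\in I$ to a vector $w'$ whose entries are averages of 400 signs, with error at most $1/400$ in each entry. With $\alpha=800\delta$, put

$$f_w(e_j,\xi,z)=\frac\alpha\ell\sum_{i=1}^\ell(-1)^{\xi_i}(Uw')_{ijz}.$$

This is $\alpha2^{r/2}$ times an average of $400\ell\,2^r$ functions $(-1)^{\lambda(p)}$. Each $\lambda$ is a linear form, of the shape $\xi_i+s\cdot z+b\cdot e_j$ with $b\in\{0,1\}^{k_0}$. It takes values in $\{0,\ldots,r+2\}$, so

$$(-1)^\lambda=1+2\sum_{t=1}^{r+2}(-1)^t\,\mathbf 1[\lambda\ge t].$$

On our finite set of inputs, each indicator is a limit of hidden nodes. By the choice of $r$ and $\ell$, the function $f_w$ is thus a limit of members of $F_h(k,n,M)$ on these inputs.

Let $H$ be $\delta$-dense, truncated to $[-M,M]$, with pseudo dimension $d$. Choose $g_w\in H$, depending only on $w'$, within $2\delta$ of $f_w$ on these inputs. For $x\in I$, define a distribution $P_x$ by drawing $j$ and $z$ uniformly, and then drawing independent bits $\xi_i$ with $\mathbf E(-1)^{\xi_i}=x_{ijz}$. Then $\int f_w\,dP_x=\alpha\langle Uw',x\rangle/N$. Hence

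$$G(w,x)=\alpha^{-1}\int g_w\,dP_x$$

is within $1/400+2\delta/\alpha=1/200$ of $\langle Uw,x\rangle/N$.

Take $\nu$ from lemma 5 and put $P=\int P_x\,d\nu$. By Jensen's inequality, covering $H$ in $L_2(P)$ with radius $4\delta/N$ takes at least $e^N$ balls. Haussler (1995) proved that a $[0,1]$-valued class of pseudo dimension $d$ has $L_1$ covering numbers at most $e(d+1)(2e/\epsilon)^d$. After rescaling, this gives $e^N\le e(d+1)(e\Lambda^2N^2)^d$. So $d\ge cN/\ln(k\Lambda)$. ■

## Appendix 1: Proof of lemma 1

We may assume that $1/\eta$ is an integer, and it is enough to obtain the bound $\gamma+3\eta$. Let $s$ be large and even, and put $d=\lceil s^{1-1/(8q)}\rceil$.

*The edges.* Choose $\lceil s^{5/4}\rceil$ independent uniform $q$-element subsets of $Q$. The expected number of pairs of them sharing two points is $O_q(\sqrt s)$. So with probability tending to one there are fewer than $s$ such pairs.

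A fixed set of $d$ points contains at least $s^{9/8}/2$ of the chosen sets in expectation. By Chernoff's inequality, it contains at most $s$ of them with probability at most $\exp(-s^{9/8}/16)$. There are at most $2^s$ sets of $d$ points. Hence for some outcome, deleting one member of each offending pair leaves a linear family with an edge inside every set of $d$ points. If $T$ $\gamma$-shatters no edge, it follows that $\mathrm{fat}_\gamma(T)<d$.

*A cover of $T$.* We use the extension argument of Alon et al. (2022), which Aiyer et al. (2026) applied to covers of this kind. Let $V=\{-1,-1+\eta,\ldots,1\}$ and $N=s|V|$. To $g\in T$ associate a partial function on $Q\times V$. Its value at $(v,t)$ is $1$ if $g(v)>t+\gamma$, is $-1$ if $g(v)<t-\gamma$, and is undefined otherwise. A set on which these partial functions realize all sign patterns cannot contain two points with the same $v$. So it has fewer than $d$ points.

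For a family $\mathcal A$ of partial functions, let $\mathrm{sh}(\mathcal A)$ count the sets on which it realizes all sign patterns. For our family this is at most $(N+1)^d$. If $\mathcal A_1$ and $\mathcal A_{-1}$ are the subfamilies with values $1$ and $-1$ at a given point, then

$$\mathrm{sh}(\mathcal A)\ge\mathrm{sh}(\mathcal A_1)+\mathrm{sh}(\mathcal A_{-1}),$$

since a set counted for both can be enlarged by that point.

To extend a given partial function, visit the $N$ points in a fixed order, starting with the whole family as $\mathcal A$. At each point let $y$ be the sign maximizing $\mathrm{sh}(\mathcal A_y)$, with ties going to $1$. If the given function has the value $-y$, output $-y$ and replace $\mathcal A$ by $\mathcal A_{-y}$. Otherwise output $y$. Each replacement at least halves $\mathrm{sh}(\mathcal A)$, which stays positive, and the places of the replacements determine the output. So there are at most $(N+1)^{d\log_2(N+1)}=e^{o(s)}$ extensions.

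For an extension, let $\phi(v)$ be the largest $t\in V$ with value $1$ at $(v,t)$, or $-1$ if there is none. If it extends the partial function of $g$, then

$$\phi(v)-\gamma\le g(v)\le\phi(v)+\eta+\gamma.$$

So $T$ is covered within $\gamma+\eta$ by $e^{o(s)}$ functions $\phi:Q\to[-1,1]$, uniformly in $T$ and $\gamma$.

*The expectation.* Independent signs have sum zero with probability at least $1/(s+1)$. By Hoeffding's inequality, $s^{-1}\sum_v\chi(v)\phi(v)>\eta$ therefore has probability at most $(s+1)e^{-s\eta^2/2}$ for each $\phi$. A union bound shows that the expectation in the lemma is at most $\gamma+2\eta+o(1)$. ■

## Appendix 2: Proof of lemma 4

The idea is that arithmetic can do little with a rapidly growing sequence except select and compare its terms. This principle is familiar from model theory (Baldwin and Benedikt 2000). We need the following quantitative form.

**Claim.** *Let $\ell_1,\ldots,\ell_m$ be affine functions on $\mathbf R^K$. The vectors*

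$$\big(h(\ell_\mu(a_{i_1},\ldots,a_{i_K}))\big)_{\mu\le m},\qquad i_1,\ldots,i_K\ge1,$$

*are covered by $(2m/\epsilon)^{CK^2}$ balls of radius $2\epsilon$.*

*Reduction to the claim.* Given inputs $p_1,\ldots,p_m$, put $z_\mu=(p_\mu,1)$, and absorb the threshold into $w$. Consider the $z_\mu$ with $h(w\cdot z_\mu)\ne0$. Among them, choose a basis $y_1,\ldots,y_d$ of their span with maximal volume. By Cramer's rule, each of them is a combination $\sum_l\lambda_{\mu l}y_l$ with all $|\lambda_{\mu l}|\le1$. Thus the node vanishes at every $z_\mu$ with no such representation. Both the set of representable $z_\mu$ and their coefficients depend only on the basis, for which there are at most $(m+1)^{k+1}$ choices.

By (6), $w\cdot y_l=a_{i_l}+a_{j_l}+t_l$ with $|t_l|<2$. Round each $t_l$ within $\epsilon/d$. There are at most $(Ck/\epsilon)^{k+1}$ results, and the values at the representable points change by at most $\epsilon$. What remains is a family as in the claim, with $K=2d\le2k+2$. The lemma follows on replacing $\epsilon$ by $\epsilon/3$.

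*Exceptional indices.* Put $a_0=1$ and $\rho=6K/\epsilon$. The numbers $\log_2(a_i/a_j)$, for ordered pairs of distinct $i,j\ge0$, are distinct integers.

Fix one of the forms, $\ell(x)=\tau+\sum_l\lambda_lx_l$. Start from the set $\{\tau\}$ and enlarge it twice. Each time, add all $\theta-a_j$ such that $\theta$ is in the set, $j\ge1$ and $1/\rho\le|\theta|/a_j\le\rho$. Call the result $\Theta$. It has at most $(2\log_2\rho+2)^2$ elements. Let $\Gamma$ consist of $\Theta$, the number 1, and all $\lambda_l$ and $\lambda_l-1$.

Call $i\ge1$ *exceptional* for $\ell$ if

$$\rho^{-2}\le\Big|\frac{\kappa a_i}{\kappa'a_j}\Big|\le\rho^2$$

for some nonzero $\kappa,\kappa'\in\Gamma$ and some $j\ge0$ with $j\ne i$. There are at most $|\Gamma|^2(4\log_2\rho+1)\le C\rho^3$ exceptional indices. Call $(i_1,\ldots,i_K)$ *regular* if its entries are distinct and none is exceptional for any of the $m$ forms.

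*Regular tuples.* Let the tuple be regular, write $t=\ell(a_{i_1},\ldots,a_{i_K})$, and suppose that $|t-a_j-a_{j'}|<2$ with $1\le j<j'$. Put $\kappa_l=\lambda_l-1$ if $i_l\in\{j,j'\}$, and $\kappa_l=\lambda_l$ otherwise. We show that

$$|\kappa_l|\,a_{i_l}\le\epsilon/K\qquad\text{for all }l.\tag{7}$$

The number $t-a_j-a_{j'}$ is a sum of at most $K+3$ terms with distinct indices. These are $\theta a_0$ with $\theta=\tau$, the terms $\kappa_la_{i_l}$, and those of $-a_j,-a_{j'}$ whose index is not in the tuple.

If (7) fails for some $l$, then $|\kappa_l|a_{i_l}>\rho^2$, because $i_l$ is not exceptional. So the largest term exceeds $\rho^2$ in absolute value. Since the sum has absolute value less than 2, the two largest terms are within a factor $2(K+2)\le\rho$ of each other. By regularity, neither has the form $\kappa_la_{i_l}$. They are not $-a_j$ and $-a_{j'}$ either, since $a_{j'}\ge a_j^3$ would make their ratio at least $\rho^{4/3}$. So they are $\theta$ and one of $-a_j,-a_{j'}$.

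Merge these two into a new $\theta\in\Theta$ and repeat the argument. At most two mergers are possible, so we reach a contradiction. This proves (7).

Let $R=\{l\mid\lambda_l>1/2\}$, which depends only on the form. Since $a_i\ge8$, (7) shows that $i_l\in\{j,j'\}$ exactly when $l\in R$. Call the form *live* at the tuple if $|\lambda_l-\mathbf 1_R(l)|\,a_{i_l}\le\epsilon/K$ for all $l$.

If the form is not live, then $h(t)=0$. If it is live, then $t$ is within $\epsilon$ of $\tau+\sum_{l\in R}a_{i_l}$. Moreover, only pairs containing all $i_l$ with $l\in R$ can contribute to (6) at $t$. The sum over these pairs is 1-Lipschitz. Hence $h(t)$ is within $\epsilon$ of

$$\begin{cases}h(\tau)&\text{if }R=\emptyset,\\ A(i_l,j_\tau)\,\psi(\tau-a_{j_\tau})&\text{if }R=\{l\},\\ A(i_l,i_{l'})\,\psi(\tau)&\text{if }R=\{l,l'\},\\ 0&\text{if }|R|\ge3,\end{cases}$$

where $j_\tau\ge1$ minimizes $|\tau-a_j|$.

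The set of live forms is determined by comparing each $a_{i_l}$ with $m$ fixed thresholds, which gives at most $(m+1)^K$ possibilities. Cover the $K$ rows $A(i_l,\cdot)$ on the at most $m$ columns $j_\tau$ by (5), and round the entries $A(i_l,i_{l'})$. This covers the vectors of all regular tuples by

$$(m+1)^K(5m/\epsilon)^{3K}(2/\epsilon)^{K^2}$$

balls of radius $2\epsilon$.

*Other tuples.* Here two entries are equal, or one entry is exceptional. These tuples fall into at most $K^2+CKm\rho^3$ families, each described by $m$ affine forms in $K-1$ variables. If $N_K$ denotes the largest possible covering number in the claim, then $N_0=1$ and

$$N_K\le(K^2+CKm\rho^3)N_{K-1}+(m+1)^K(5m/\epsilon)^{3K}(2/\epsilon)^{K^2}.$$

The claim follows by induction. ■

## Appendix 3: Proof of lemma 5

Put $\beta=200N$ and $W(w,x)=\langle Uw,x\rangle/N-G(w,x)$. Let $\mathrm{KL}$ denote relative entropy with respect to the uniform distribution on $I$. We maximize

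$$\Phi(\mu,\nu)=\beta\iint W\,d\mu\,d\nu-\mathrm{KL}(\mu)-\mathrm{KL}(\nu)$$

over pairs of probability measures on $I$.

The first term lies in $[-N,N]$. So the densities in a maximizing sequence have bounded relative entropy, are uniformly integrable, and converge weakly in $L_1$ along a subsequence. The first term passes to the limit, because $W$ is a finite sum of products of bounded functions of $w$ and of $x$. Relative entropy is weakly lower semicontinuous. Thus a maximizer $(\mu,\nu)$ exists. Comparison with the uniform pair gives

$$\mathrm{KL}(\mu)+\mathrm{KL}(\nu)\le2N.\tag{8}$$

Let $a(w)$ and $b(x)$ be bounded, with mean zero under $\mu$ and $\nu$ respectively. The second derivative of $\Phi((1+ta)\mu,(1+tb)\nu)$ at $t=0$ is

$$2\beta\iint Wab\,d\mu\,d\nu-\|a\|^2-\|b\|^2,$$

with norms in $L_2(\mu)$ and $L_2(\nu)$. It is not positive. After rescaling $a$ and $b$, this gives

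$$\Big|\iint Wab\,d\mu\,d\nu\Big|\le\|a\|\,\|b\|/\beta.\tag{9}$$

Suppose that $J$ balls of radius $1/\beta$ in $L_2(\nu)$ cover the sections. Partition the values of $w$ into at most $J$ measurable cells accordingly. Let $w$ and $x$ have laws $\mu$ and $\nu$, and put $\bar w=w-\mathbf E(w\mid\text{cell})$ and $\bar x=x-\mathbf Ex$. Denote their covariance matrices by $\Sigma$ and $\Sigma'$.

The differential entropy of $\bar x$ is $N\ln2-\mathrm{KL}(\nu)$. That of $\bar w$ is at least its conditional entropy given the cell, which is at least $N\ln2-\mathrm{KL}(\mu)-\ln J$. A Gaussian maximizes entropy for a given covariance. So (8) gives

$$2N\ln2-2N-\ln J\le N\ln(2\pi e)+\tfrac12\ln(\det\Sigma\,\det\Sigma').\tag{10}$$

In particular, both matrices are nonsingular.

Now take $a=\langle u,\bar w\rangle$ and $b=\langle v,\bar x\rangle$, where $u,v\in\mathbf R^N$. Since $a$ has mean zero on each cell, subtracting from $G(w,\cdot)$ the centre of its ball does not change $\iint Gab\,d\mu\,d\nu$. By the Cauchy-Schwarz inequality, this integral has absolute value at most $\|a\|\,\|b\|/\beta$. Adding (9), we obtain

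$$\frac1N\big|\langle U\Sigma u,\Sigma'v\rangle\big|\le\frac2\beta\,|\Sigma^{1/2}u|\,|\Sigma'^{1/2}v|.$$

So $\Sigma'^{1/2}U\Sigma^{1/2}$ has operator norm at most $1/100$, and $(\det\Sigma\det\Sigma')^{1/2}\le100^{-N}$. Substitution in (10) gives

$$\ln J\ge N\Big(2\ln2-2+\ln\frac{100}{2\pi e}\Big)>N.\qquad■$$

## REFERENCES

Aiyer, S., Mansour, Y., Moran, S., Shao, H., and Waknine, T. 2026. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684.

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **44**, 615-631.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. 2022. A theory of PAC learnability of partial concept classes. *Proc. 62nd IEEE FOCS*, 658-671.

Baldwin, J., and Benedikt, M. 2000. Stability theory, permutations of indiscernibles, and embedded finite models. *Trans. Amer. Math. Soc.* **352**, 4937-4969.

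Barron, A. 1992. Neural net approximation. *Proc. 7th Yale Workshop on Adaptive and Learning Systems*, 69-72.

Bartlett, P. 1998. The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory* **44**, 525-536.

Bourneuf, R., Kiladjian, A., and Thomassé, S. 2026. Ramsey obstructions to disambiguation. arXiv:2609.16359.

Cheung, T.-M., Hatami, H., Hatami, P., and Hosseini, K. 2023. Online learning and disambiguations of partial concept classes. *Proc. 50th ICALP*.

Dudley, R. 1978. Central limit theorems for empirical measures. *Ann. Probab.* **6**, 899-929.

Dudley, R. 1987. Universal Donsker classes and metric entropy. *Ann. Probab.* **15**, 1306-1326.

Haussler, D. 1992. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.* **100**, 78-150.

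Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A* **69**, 217-232.

Hole, A. 1996. Vapnik-Chervonenkis generalization bounds for real valued neural networks. *Neural Comp.* **8**, 1277-1299.

Maiorov, V., and Ratsaby, J. 1999. On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.* **15**, 291-300.

Nešetřil, J., and Rödl, V. 1981. Simple proof of the existence of restricted Ramsey graphs by means of a partite construction. *Combinatorica* **1**, 199-202.

Nolan, D., and Pollard, D. 1987. U-processes: Rates of convergence. *Ann. Statist.* **15**, 780-799.

Sontag, E. 1992. Feedforward nets for interpolation and classification. *J. Comp. Syst. Sci.* **45**, 20-48.
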